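\documentclass[onecolumn,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\qm}{q_{\rm MAP}}

\begin{document}
\title{Stability Condition and Derivative Matching for Doubly-Generalized LDPC Codes over Binary-Input Classical-Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the erasure channel stability condition for generalized and doubly-generalized LDPC ensembles is carried over to every memoryless binary-input classical-quantum channel. The ensembles have finitely many component types, all with minimum distance at least 2, and a random coset is used if the channel is not symmetric. The erasure probability is replaced by $Q=\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}$, where $\sigma_0$ and $\sigma_1$ are the output states, which may be mixed and need not commute. It is proved that no receiver has vanishing bit error rate if $Q$ violates the stability condition, and that a collective measurement has vanishing bit error rate if $Q$ is below the erasure threshold. For ensembles satisfying derivative matching on the erasure channel, the threshold of the optimum receiver is therefore given by one formula on all these channels. The proofs rest on a new entropy comparison between a quantum channel and a classical one. No claim is made about decoding complexity.
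\end{abstract}

\section{Introduction}\label{sec:intro}
A low-density parity-check (LDPC) code \cite{gallager} is specified by a sparse bipartite graph, with repetition codes at the variable nodes and single parity-check (SPC) codes at the check nodes. Generalized LDPC (GLDPC) codes \cite{tanner} admit arbitrary linear codes at the check nodes. Doubly-generalized LDPC (D-GLDPC) codes \cite{wang} admit them on both sides.

Paolini, Fossorier and Chiani \cite{pfc07} proved a \emph{stability condition} for the iterative decoding threshold $q^*$ of a D-GLDPC ensemble on the binary erasure channel (BEC). In the form they gave it in \cite{pfc09}, it reads
\begin{align}\label{eq:bec}
C\,P(q^*)\le 1 .
\end{align}
The constant $C$ and the polynomial $P$, defined in Section~\ref{sec:def}, count the weight-2 words of the check and variable component codes. Equality in \eqref{eq:bec} is their \emph{derivative matching} condition, under which $q^*=P^{-1}(1/C)$.

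The stability analysis was extended to multi-edge type ensembles on the BEC in \cite{met}. On a binary memoryless symmetric (BMS) channel, the stability condition of LDPC codes involves the Bhattacharyya parameter $Z$ \cite{rsu}, and Liu and Urbanke \cite{liu} showed that it also limits maximum a posteriori (MAP) decoding. For suitable cycle codes on the binary symmetric channel (BSC) this limit is attained \cite{dz,tz}. In the opposite direction, H\k{a}z{\l}a, Samorodnitsky and Sberlo \cite{hss} transferred decodability of linear codes from the BEC$(q)$ to BMS channels with $Z<2^q-1$. The recent entropy inequality of \cite{sharp} enlarges this range to $Z<q$.

All these results concern classical outputs. A binary-input classical-quantum (CQ) channel outputs a density operator $\sigma_x$ on input $x$, and the receiver may measure all the outputs jointly. Discrete classical channels are the case in which $\sigma_0$ and $\sigma_1$ commute. Pure states are also well understood: there is a quantum form of belief propagation \cite{renes17}, the channel is dual to the BSC \cite{renes18}, and a sharp comparison with the BEC appears in \cite[Sec.~S5]{qkd}. For mixed states, thresholds of a particular message-passing receiver were evaluated numerically in \cite{bmp}. To our knowledge, the stability condition for the optimum receiver was not known for mixed, noncommuting states, even for LDPC codes.

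In this paper, the quantity that replaces the erasure probability is shown to be
\begin{align}\label{eq:Q}
Q=\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}.
\end{align}
There are two main results. Both hold for ensembles with finitely many component types of minimum distance at least 2, and for every memoryless binary-input CQ channel, with a random coset if the channel is not symmetric. The first is that the bit error rate of every receiver stays bounded away from zero if $C\,P(Q)>1$ (Theorem~\ref{th:converse}). The second is that the bit error rate of the optimum receiver vanishes if $Q<q^*$ (Theorem~\ref{th:direct}). Under derivative matching the two bounds meet, and the threshold is exactly $Q=P^{-1}(1/C)$ (Theorem~\ref{th:match}).

The contribution lies in the noncommuting case. There, one cannot simply measure each output and apply the classical theory. Doing so yields a Bhattacharyya parameter strictly larger than $Q$, and gives no lower bound on the error rate of collective receivers. We use instead the pair of classical distributions introduced by Nussbaum and Szko{\l}a \cite{ns} to bound the error of binary quantum tests from below. Theorem~\ref{th:compare} shows that, in finite dimension, these distributions bound the conditional entropy from \emph{above}, for every block length and every input distribution.

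\section{Definitions and Basic Notation}\label{sec:def}
An ensemble has finitely many variable node (VN) types and check node (CN) types, each a binary linear code with $d_{\min}\ge2$. A type-$i$ VN has $n_i$ sockets and holds $k_i$ code bits, which it encodes onto its sockets with a full-rank generator matrix. A type-$j$ CN requires the bits on its $n_j$ sockets to form a word of its code. The fractions of edges attached to these types are fixed positive rationals $\lambda_i$ and $\rho_j$, and the sockets of the two sides are matched uniformly at random. The resulting code is $\cC$, its length is $N$, and $n$ is the largest component length. Limits are taken over the admissible values of $N$.

Let $A_2^{(j)}$ be the number of weight-2 words of a type-$j$ CN. Let $A^{(i)}_{2,u}$ be the number of weight-2 words of a type-$i$ VN whose information word has weight $u$. As in \cite{pfc09},
\begin{align}\label{eq:CP}
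C=\sum_j\frac{2\rho_j}{n_j}A_2^{(j)},\qquad
P(x)=\sum_i\frac{2\lambda_i}{n_i}\sum_{u\ge1}A_{2,u}^{(i)}\,x^u .
\end{align}

Let $D_q(\cC)$ be the conditional entropy of a uniform codeword sent over the BEC$(q)$. It equals the expected dimension of the subcode supported on the erased positions. Set
\[
\qm=\sup\{q\in[0,1]:\ \E\, D_q(\cC)/N\to0\}.
\]
The iterative threshold $q^*$ assumes MAP erasure correction at each node. For $q<q^*$, a bounded number of iterations recovers all but an arbitrarily small fraction of the edge bits, and hence of the code bits. Thus $q^*\le\qm$.

A \emph{channel} $W$ is a pair of density operators $\sigma_0,\sigma_1$ on a separable Hilbert space, used without memory, and $Q(W)$ is given by \eqref{eq:Q}. For a classical channel $Q$ is the Bhattacharyya parameter, and for the BEC$(q)$ it equals $q$. The channel is \emph{symmetric} if $\sigma_1=U\sigma_0U$ for a unitary $U$ with $U^2=I$. It is \emph{finite} if the Hilbert space has finite dimension.

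A uniform word $X\in\cC$ is added to a uniform binary vector known to the receiver, and the sum is transmitted. We denote by $P_b(\cC,W)$ the infimum of $N^{-1}\sum_i\Pr[\hat X_i\ne X_i]$ over all measurements of the $N$ outputs with outcome $\hat X\in\{0,1\}^N$. This standard use of a random coset amounts to sending $X$ over the symmetric channel
\begin{align}\label{eq:sym}
x\mapsto\tfrac12\textstyle\sum_{s=0}^1|s\rangle\langle s|\otimes\sigma_{x+s},
\end{align}
which has the same $Q$. If $W$ is already symmetric, the coset has no effect.

Every $W$ can be approximated by finite symmetric channels $W_d$ such that, for each code $\cC$,
\begin{align}\label{eq:approx}
Q(W_d)\to Q(W),\qquad P_b(\cC,W_d)\ge P_b(\cC,W),\qquad P_b(\cC,W_d)\to P_b(\cC,W).
\end{align}
To obtain $W_d$, project the output onto the first $d$ vectors of an orthonormal basis, output a flag if the projection fails, and apply \eqref{eq:sym}. The receiver can perform this truncation, and the truncated states converge in trace norm. The convergence of $Q$ follows from $\|\sqrt\sigma-\sqrt\tau\|_2^2\le\|\sigma-\tau\|_1$ \cite{ps}.

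Entropies are in bits and are used only for finite channels. We write $h$ for the binary entropy function, $B=(B_1,\dots,B_N)$ for the outputs, and $B_{\sim i}$ for all outputs but the $i$-th. The conditional entropy of one uniform bit sent over a channel $V$ is $H(V)$. The channel $V\circledast V'$ sends the same bit independently over $V$ and $V'$. We use the chain rule, strong subadditivity, data processing, and the nonnegativity of the conditional entropy of a classical variable \cite{wilde}.

On a symmetric channel, adding a known vector to the input changes the output by a known unitary. Revealing the coset of $X$ modulo a subcode $\cC'\subseteq\cC$ therefore reduces the transmission of $\cC$ to that of $\cC'$. With a subscript indicating the code in use, this gives
\begin{align}
H_{\cC}(X_i|B)&\ge H_{\cC'}(X_i|B),\label{eq:sub1}\\
H_{\cC}(X|B)&\le H_{\cC'}(X|B)+\dim\cC-\dim\cC'.\label{eq:sub2}
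\end{align}

\section{Companion Channels and Conditional Entropy}\label{sec:tool}
Both main results depend on the theorem proved in this section, which compares a CQ channel with a classical one. In general the classical channel cannot be obtained by measuring the quantum output.

\medskip
\begin{definition}[companion channel]
Let $W$ be finite, with spectral decompositions $\sigma_0=\sum_a aE_a$ and $\sigma_1=\sum_b bF_b$, zero eigenvalues included. Put $t_{ab}=\Tr E_aF_b\ge0$. The \emph{companion} $\hat W$ is the classical channel whose transition probabilities are the Nussbaum--Szko{\l}a distributions
\[
\hat W(a,b\,|\,0)=a\,t_{ab},\qquad \hat W(a,b\,|\,1)=b\,t_{ab}.
\]
\end{definition}
\medskip

We have $Q(\hat W)=\sum_{a,b}\sqrt{ab}\,t_{ab}=Q(W)$. If $W$ is symmetric, then $F_b=UE_bU$ and $t_{ab}=t_{ba}$, so $\hat W$ is a BMS channel. The companion of $V\circledast V'$ is obtained from $\hat V\circledast\hat V'$ by merging outputs with equal likelihood ratios, so these two channels have the same entropy.

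Let $f(x)=x\log_2x$. For positive semidefinite matrices $A_0,A_1$, let
\[
\Phi(A_0,A_1)=\Tr\,[f(A_0+A_1)-f(A_0)-f(A_1)] .
\]
This function is homogeneous of degree one. If a bit and a quantum system have joint state $\sum_x|x\rangle\langle x|\otimes A_x$, then the conditional entropy of the bit is $\Phi(A_0,A_1)$.

\medskip
\begin{lemma}\label{lem:trace}
For every finite channel and all positive semidefinite matrices $A_0,A_1$ of the same size,
\[
\Phi(\sigma_0\otimes A_0,\ \sigma_1\otimes A_1)\le\sum_{a,b}t_{ab}\,\Phi(aA_0,bA_1).
\]
\end{lemma}
\begin{IEEEproof}
Since $\sum_bt_{ab}=\Tr E_a$, we have $\Tr f(\sigma_0\otimes A_0)=\sum_{a,b}t_{ab}\Tr f(aA_0)$, and similarly for $\sigma_1\otimes A_1$. It remains to prove
\begin{align}\label{eq:trace}
\Tr f(\sigma_0\otimes A_0+\sigma_1\otimes A_1)\le\sum_{a,b}t_{ab}\Tr f(aA_0+bA_1).
\end{align}
By continuity we may replace $f$ with $g(x)=f(x+\epsilon)$, where $\epsilon>0$. The derivative $g'$ is operator monotone on $[0,\infty)$, because the logarithm is operator monotone \cite{bhatia}.

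For $s\in[0,1]$, let $\sigma^{(s)}=\sum_a\min(a,s)E_a$, and define
\begin{align*}
L(s)&=\Tr g(\sigma^{(s)}\otimes A_0+\sigma_1\otimes A_1),\\
R(s)&=\sum_{a,b}t_{ab}\Tr g\big(\min(a,s)A_0+bA_1\big).
\end{align*}
Both functions are continuous and piecewise smooth, and $L(0)=R(0)$. Suppose that $s$ is not an eigenvalue of $\sigma_0$, and put $\Pi_s=\sum_{a>s}E_a$. Then
\[
L'(s)=\Tr\big[(\Pi_s\otimes A_0)\;g'(\sigma^{(s)}\otimes A_0+\sigma_1\otimes A_1)\big].
\]
Since $\sigma^{(s)}\otimes A_0\le sI\otimes A_0$, operator monotonicity gives
\[
g'(\sigma^{(s)}\otimes A_0+\sigma_1\otimes A_1)\le g'(sI\otimes A_0+\sigma_1\otimes A_1)=\sum_bF_b\otimes g'(sA_0+bA_1).
\]
Taking the trace against $\Pi_s\otimes A_0\ge0$, we obtain
\[
L'(s)\le\sum_{a>s}\sum_bt_{ab}\Tr\big[A_0\,g'(sA_0+bA_1)\big]=R'(s).
\]
Hence $L(1)\le R(1)$, which is \eqref{eq:trace} for $g$.
\end{IEEEproof}

\medskip
\begin{theorem}\label{th:compare}
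Let $W$ be a finite channel, and let $X$ have any distribution on $\{0,1\}^N$. Let $B$ and $Y$ be the outputs when $X$ is sent over $W$ and over $\hat W$, respectively. Then
\[
H(X|B)\le H(X|Y).
\]
\end{theorem}
\begin{IEEEproof}
Replace $W$ with $\hat W$ one position at a time. At position $i$, let $O$ be the system of all the other outputs, whether already replaced or not. Write the joint state of $X_i$ and $O$ as $\sum_x|x\rangle\langle x|\otimes A_x$. Given $X_i$, the $i$-th output is independent of $(X,O)$. By the chain rule and the homogeneity of $\Phi$,
\begin{align*}
H(X|B_iO)&=H(X|X_iO)+\Phi(\sigma_0\otimes A_0,\sigma_1\otimes A_1),\\
H(X|Y_iO)&=H(X|X_iO)+\textstyle\sum_{a,b}t_{ab}\,\Phi(aA_0,bA_1).
\end{align*}
By Lemma~\ref{lem:trace}, no replacement decreases the conditional entropy.
\end{IEEEproof}
\medskip

The following classical inequality is the result of \cite{sharp}. A proof is included in the Appendix for completeness only.

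\medskip
\begin{theorem}[\cite{sharp}]\label{th:classical}
If a uniform word $X$ of a binary linear code $\cC$ is sent over a finite BMS channel with Bhattacharyya parameter $z$, then the output $Y$ satisfies $H(X|Y)\le D_z(\cC)$.
\end{theorem}
\medskip

Applying it to $\hat W$ and using Theorem~\ref{th:compare}, we obtain its quantum extension.

\medskip
\begin{corollary}\label{cor:ext}
For every binary linear code $\cC$ and every finite symmetric channel $W$,
\[
H_\cC(X|B)\le D_{Q(W)}(\cC).
\]
\end{corollary}
\medskip

Two more lemmas are needed for the stability condition. The first reverses Theorem~\ref{th:compare} for a single bit, with a constant independent of the dimension.

\medskip
\begin{lemma}\label{lem:reverse}
Every finite channel $V$ satisfies $\frac13H(\hat V)\le H(V)\le H(\hat V)$.
\end{lemma}
\begin{IEEEproof}
The upper bound is Theorem~\ref{th:compare}. For the lower bound, let $\sigma_0,\sigma_1$ be the states of $V$. We must show that $3\,\Phi(\sigma_0,\sigma_1)\ge\sum t_{ab}\Phi(a,b)$, and we may use natural logarithms in $\Phi$. For $s>0$ put $K_x=\sigma_x(sI+\sigma_x)^{-1}$. The identities
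\begin{gather*}
x\ln x=x-\int_0^\infty\Big[\ln\Big(1+\frac xs\Big)-\frac{x}{1+s}\Big]{\rm d}s,\\
(I+\sigma_0/s)(I-K_0K_1)(I+\sigma_1/s)=I+(\sigma_0+\sigma_1)/s
\end{gather*}
give $\Phi(\sigma_0,\sigma_1)=-\int_0^\infty\ln\det(I-K_0K_1)\,{\rm d}s$. The eigenvalues of $K_0K_1$ lie in $[0,1)$, so
\[
\Phi(\sigma_0,\sigma_1)\ge\int_0^\infty\Tr K_0K_1\,{\rm d}s=\sum_{a,b}t_{ab}J(a,b),\qquad
J(a,b)=\int_0^\infty\frac{ab\;{\rm d}s}{(s+a)(s+b)} .
\]
Terms with $ab=0$ have $\Phi(a,b)=0$. For the others we may assume $0<b\le a$. Replacing $s+b$ with $s+a$ shows that $J(a,b)\ge b$. Also $J(a,b)\ge b\ln(a/b)$, since $J(a,b)=ab\ln(a/b)/(a-b)$ for $a>b$. Therefore
\[
\Phi(a,b)=(a+b)\ln(1+b/a)+b\ln(a/b)\le2b+b\ln(a/b)\le3J(a,b).
\]
\end{IEEEproof}
\medskip

The second lemma collects elementary classical estimates. For a finite BMS channel $V$, let $e(V)=\sum_y\min_xV(y|x)$.

\medskip
\begin{lemma}\label{lem:bms}
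Let $V$ and $V'$ be finite BMS channels, and let $z=Q(V)$.
\begin{itemize}
\item[a)] $H(V\circledast V')\ge e(V)H(V')$, and $e(V)\ge H(V)^2/2$.
\item[b)] If $z>0$, then $e(V^{\circledast w})\ge z^w\exp(-\sqrt{2w/z})$ for every $w\ge1$.
\item[c)] For every $K>0$ there is $\theta_0>0$, independent of $V$, such that $H(V)\le\theta_0$ implies $Kz^2\le H(V)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Represent $V$ as a BSC whose crossover probability $\delta\in[0,1/2]$ is random and known to the receiver. Then $e(V)=2\E\delta$, $H(V)=\E h(\delta)$ and $z=2\E\sqrt{\delta(1-\delta)}$.

a) The channel $V$ is a degraded version of the BEC$(e(V))$, by the erasure decomposition of \cite{rsu}. This gives the first inequality. The second follows from $H(V)\le z\le2\sqrt{\E\delta}$.

b) Let $\ell=\ln[V(y|0)/V(y|1)]$, where $y$ has law $\sqrt{V(y|0)V(y|1)}/z$. By symmetry $\E\ell=0$, and $\E\ell^2/8\le\E\cosh(\ell/2)\le1/z$. If $\Sigma$ is a sum of $w$ independent copies of $\ell$, then
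\[
e(V^{\circledast w})=z^w\,\E\exp(-|\Sigma|/2)\ge z^w\exp\big(-\tfrac12\sqrt{\E\Sigma^2}\big)\ge z^w\exp(-\sqrt{2w/z}).
\]

c) Fix $r\in(0,1/2)$. If $\delta\le r$, then $\delta\le h(\delta)/\log_2(1/r)$. If $\delta>r$, then $1\le h(\delta)/h(r)$. Hence
\[
z\le2\sqrt{H(V)/\log_2(1/r)}+H(V)/h(r).
\]
It suffices to choose first $r$ and then $\theta_0$ small enough.
\end{IEEEproof}

\section{Stability Condition for GLDPC and D-GLDPC Codes}\label{sec:stab}
As in \cite{rsu}, a small uncertainty will be shown to grow over many levels of a tree. The classical argument first replaces the incoming messages with erasures. This is impossible for quantum messages, since two distinct pure states have no common component. We compare entropies instead.

Two sockets of a node are called \emph{partners} if they form the support of a weight-2 word of its component code. A \emph{stage} is the following random tree. An initial edge enters a CN. Each partner of the entry socket carries an edge to a new VN. At each such VN, each partner of the entry socket carries an outgoing edge. Node types are drawn with probabilities $\rho_j$ and $\lambda_i$, entry sockets are uniform, and all choices are independent.

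Grow $m$ successive levels of stages from one edge, and let $1,\dots,M$ be the outgoing edges of the last level, called \emph{leaves}. Then $M\le n^{2m}$. The path to leaf $j$ selects a weight-2 word at each of its $m$ VNs. Let $u^{(j)}$ be the assignment of code bits that generates these words and is zero elsewhere, and let $w_j\le mn$ be its weight. By \eqref{eq:CP} and independence,
\begin{align}\label{eq:paths}
\E\sum_{j=1}^Mx^{w_j}=\big(C\,P(x)\big)^m .
\end{align}

Given finite symmetric channels $W$ and $V$, define a channel $\sT(V)$ with input $x_0$ as follows. The tree is drawn and revealed. If $M=0$, then $x_0$ is revealed. Otherwise $x=(x_1,\dots,x_M)$ is drawn uniformly subject to $\sum_jx_j=x_0$ modulo 2. The word $\sum_jx_ju^{(j)}$ is sent over $W$, and each $x_j$ is sent over $V$. The channel $\sT(V)$ is finite. It is also symmetric, because a flip of $x_1$ is implemented by a product of the symmetry unitaries.

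\medskip
\begin{lemma}\label{lem:growth}
Let $Q_0\in(0,1]$ satisfy $C\,P(Q_0)>1$. There are $m\ge1$ and $\xi>0$, depending only on $Q_0$ and the ensemble, with the following property. For all finite symmetric $W$ and $V$ with $Q(W)\ge Q_0$ and $H(V)\le\xi$,
\[
H(\sT(V))\ge2H(V).
\]
\end{lemma}
\begin{IEEEproof}
Put $\psi(w)=Q_0^w\exp(-\sqrt{2w/Q_0})$ and $\theta=H(\hat V)$. Fix a tree with $M\ge1$ and let $x_0$ be uniform, so that $x$ is uniform. Denote by $B$ and $B'$ the outputs of the copies of $W$ and $V$. By the chain rule and strong subadditivity,
\begin{align}\label{eq:split}
H(x_0|BB')=H(x|BB')-H(x|x_0BB')\ge\sum_{j=1}^MH(x_j|x_{\sim j}BB')-H(x|x_0B').
\end{align}

By symmetry, the $j$-th term of the sum is $H(W^{\circledast w_j}\circledast V)$. By Lemma~\ref{lem:reverse} and parts a) and b) of Lemma~\ref{lem:bms},
\[
H(W^{\circledast w_j}\circledast V)\ge\tfrac13H(\hat W^{\circledast w_j}\circledast\hat V)\ge\tfrac13\psi(w_j)\,\theta .
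\]
The last term of \eqref{eq:split} is the conditional entropy of the length-$M$ SPC code over $V$. For this code, the dimension of the erased subcode is at most the number of erased pairs. By Corollary~\ref{cor:ext}, the term is at most $\binom M2Q(V)^2$.

The resulting bound also holds when $M=0$. Averaging over the tree and using \eqref{eq:paths}, we get
\[
H(\sT(V))\ge\frac\theta3\big(C\,P(Q_0)\big)^m\exp\big(-\sqrt{2mn/Q_0}\big)-n^{4m}Q(\hat V)^2 .
\]
Choose $m$ so that the coefficient of $\theta$ is at least 3. Take $\theta_0$ from Lemma~\ref{lem:bms}c) with $K=n^{4m}$, and set $\xi=\theta_0/3$. If $H(V)\le\xi$, then $\theta\le\theta_0$ by Lemma~\ref{lem:reverse}. Hence $H(\sT(V))\ge2\theta\ge2H(V)$.
\end{IEEEproof}

\medskip
\begin{theorem}[stability condition]\label{th:converse}
Consider an ensemble as in Section~\ref{sec:def} and any binary-input CQ channel $W$, used with a random coset if it is not symmetric. If $C\,P(Q(W))>1$, then
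\[
\liminf_{N\to\infty}\E\,P_b(\cC,W)>0 .
\]
If in addition $W$ is finite and symmetric, then $\liminf_N\E\,H_\cC(X|B)/N>0$.
\end{theorem}
\begin{IEEEproof}
Choose $Q_1<Q(W)$ and $\epsilon\in(0,1)$ such that $Q_0=(1-\epsilon)Q_1>0$ satisfies $C\,P(Q_0)>1$. We show that there are $c>0$ and $N_0$ such that
\begin{align}\label{eq:uniform}
\E\,H_\cC(X|B)\ge cN\qquad(N\ge N_0)
\end{align}
for \emph{all} finite symmetric channels with $Q\ge Q_1$. This suffices. Indeed, data processing and Fano's inequality give $H_\cC(X|B)\le Nh(P_b)$, so $\E P_b\ge h^{-1}(c)$ for these channels. For a general $W$, apply this bound to the channels $W_d$ of \eqref{eq:approx}, and let $d\to\infty$ with $N$ fixed.

Assume then that $W$ is finite and symmetric, with $Q(W)\ge Q_1$. Let $W^+$ reveal its input with probability $\epsilon$ and act as $W$ otherwise, with a flag indicating which case occurred. Then $Q(W^+)\ge Q_0$. Take $m$, $\xi$ and $\psi$ from Lemma~\ref{lem:growth} and its proof, and define $\sT$ using $W^+$. Delete each CN independently with probability $\eta\in(0,1)$, and let $\cC_\eta\supseteq\cC$ be the resulting code.

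\emph{Step 1: a recursion.} Let $V_0$ be the noiseless channel. Let $V_{t+1}$ output an erasure flag with probability $\eta$ and act as $\sT(V_t)$ otherwise. Then
\[
H(V_{t+1})=\eta+(1-\eta)H(\sT(V_t))\ge\max\{\eta,\,H(\sT(V_t))\}.
\]
By Lemma~\ref{lem:growth}, the entropy at least doubles until it exceeds $\xi$. So $H(V_t)>\xi$ for some $t$ bounded in terms of $\eta$ and $\xi$ alone. Fix this $t$.

Unrolling the recursion gives the following description of $V_t$. Start from one edge, at level $t$. An edge at level 0 is a \emph{closed} terminal. An edge at a positive level is an \emph{open} terminal if the CN it enters is deleted. Otherwise, grow $m$ levels of stages from the edge, ignoring deletions inside them. If there are no leaves, the edge is a closed terminal. If there are leaves, continue from each of them at the next lower level. The terminals receive uniform bits whose sum is the input. The corresponding sum of path assignments is sent over $W^+$, and the tree and the bits of the closed terminals are revealed.

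\emph{Step 2: uncertainty of single bits.} Since $P\ne0$, some VN type has a weight-2 word. There are $\kappa N$ nodes of this type, for a constant $\kappa>0$. Take one of them. Let $u^{(0)}$, of weight $w_0\le n$, be the information word generating the weight-2 word, and let $i$ be a code position in its support.

Explore the graph from the two sockets of this word, following the rules of Step 1. The number of explored edges is bounded. Up to an error $o(1)$ in total variation, uniform in the channel, all explored nodes are distinct and the two explorations are independent trees distributed as in Step 1.

Suppose that the explored nodes are distinct. Assign bits to the terminals so that closed terminals get 0 and the two trees have the same sum $x_0$. Add $x_0u^{(0)}$ to the corresponding sum of path assignments. Each explored edge then carries the sum of the terminal bits at or below it, and every other edge carries 0. Every CN sees a sum of weight-2 words of its code, except for the deleted CNs at the open terminals. These assignments therefore form a subcode of $\cC_\eta$, on which $X_i=x_0$.

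By symmetry, fixing the closed terminals to 0 gives the same conditional entropy as drawing and revealing them. Let $B^+$ denote the outputs of $W^+$. By \eqref{eq:sub1},
\[
\E\,H_{\cC_\eta}(X_i|B^+)\ge H\big((W^+)^{\circledast w_0}\circledast V_t\circledast V_t\big)-o(1).
\]
By Lemmas~\ref{lem:reverse} and~\ref{lem:bms}, the entropy on the right is at least
\[
\tfrac13\,\psi(w_0)\,e(\hat V_t)\,H(\hat V_t)\ge\tfrac16\,\psi(n)\,\xi^3=:\zeta .
\]
The constant $\zeta$ does not depend on $\eta$.

\emph{Step 3: from bits to blocks.} We use a form of the area argument of \cite{mmru}. For any code and any set $S$ of positions,
\[
H(X|B)\ge H(X_S|B)\ge\sum_{i\in S}H(X_i|B,X_{S\setminus\{i\}}).
\]
Let $S$ contain each position independently with probability $\epsilon$. Averaging gives $H(X|B)\ge\epsilon\sum_iH(X_i|B^+)$. By Step 2,
\[
\E\,H_{\cC_\eta}(X|B)\ge\epsilon\kappa N(\zeta-o(1)).
\]
The graph has at most $nN$ edges, so $\E[\dim\cC_\eta-\dim\cC]\le\eta nN$. By \eqref{eq:sub2},
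\[
\E\,H_\cC(X|B)/N\ge\epsilon\kappa\zeta-\eta n-o(1).
\]
Taking $\eta=\epsilon\kappa\zeta/(2n)$ proves \eqref{eq:uniform} with $c=\epsilon\kappa\zeta/4$.
\end{IEEEproof}
\medskip

For the BEC, Theorem~\ref{th:converse} gives $C\,P(\qm)\le1$, which contains \eqref{eq:bec}.

\section{Derivative Matching for GLDPC and D-GLDPC Codes}\label{sec:match}
To show that the stability bound can be attained, Corollary~\ref{cor:ext} must be turned into a bound on the bit error rate. All the bits have to be estimated by a single measurement.

\medskip
\begin{lemma}\label{lem:bit}
Let $\cC$ be any binary linear code of length $N$, and let $W$ be a finite symmetric channel with $Q=Q(W)<q<1$. For every integer $r\ge1$,
\[
P_b(\cC,W)\le\frac{r(1-Q)}{q-Q}\cdot\frac{D_q(\cC)}{N}+Q^r .
\]
\end{lemma}
\begin{IEEEproof}
Put $I_i=I(X_i;B_i|B_{\sim i})=H(B_i|B_{\sim i})-H(B_i|X_i)$. For any set $S$ of positions, the chain rule and strong subadditivity give
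\[
H(X|B_{S^c})\ge I(X;B_S|B_{S^c})=H(B_S|B_{S^c})-\sum_{i\in S}H(B_i|X_i)\ge\sum_{i\in S}I_i .
\]
Erasing each output with probability $\epsilon=(q-Q)/(1-Q)$ produces a symmetric channel with parameter $q$. Averaging over the erased set $S$ and applying Corollary~\ref{cor:ext} to this channel, we obtain
\begin{align}\label{eq:Ii}
\epsilon\sum_iI_i\le D_q(\cC).
\end{align}

Let $B'$ consist of $r$ independent outputs of $W$ on input $X_i$. They are independent given $X_i$, so $I(X_i;B'|B_{\sim i})\le rI_i$ by strong subadditivity. The bit $X_i$ is uniform or constant, so Corollary~\ref{cor:ext} for the repetition code gives $H(X_i|B')\le Q^r$. Hence
\begin{align}\label{eq:Hi}
H(X_i|B)\le H(X_i|B_{\sim i})\le rI_i+Q^r .
\end{align}

Let $\tau_x$ be the output state of the codeword $x$, and let $\bar\tau=|\cC|^{-1}\sum_{x\in\cC}\tau_x$. Use the pretty good measurement \cite{hw}, whose elements on the support of $\bar\tau$ are $|\cC|^{-1}\bar\tau^{-1/2}\tau_x\bar\tau^{-1/2}$. With $A_b=|\cC|^{-1}\sum_{x:x_i=b}\tau_x$, bit $i$ is estimated correctly with probability
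\[
p_i=\sum_{b=0}^1\Tr\big[A_b\,\bar\tau^{-1/2}A_b\,\bar\tau^{-1/2}\big].
\]
Here $\log_2p_i$ is the sandwiched R\'enyi divergence of order 2 of $\sum_b|b\rangle\langle b|\otimes A_b$ from $I\otimes\bar\tau$. This divergence is at least the relative entropy \cite{ml}, which equals $-H(X_i|B)$. Thus $1-p_i\le1-2^{-H(X_i|B)}\le H(X_i|B)$. The claim follows from \eqref{eq:Ii} and \eqref{eq:Hi}.
\end{IEEEproof}

\medskip
\begin{theorem}\label{th:direct}
Consider an ensemble as in Section~\ref{sec:def} and any binary-input CQ channel $W$, used with a random coset if it is not symmetric. If $Q(W)<\qm$, and in particular if $Q(W)<q^*$, then $\E\,P_b(\cC,W)\to0$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:approx}, we can fix $d$ and $q$ with $Q(W_d)<q<\qm$. Lemma~\ref{lem:bit} applied to $W_d$ gives $\limsup_N\E P_b(\cC,W)\le Q(W_d)^r$. Let $r\to\infty$.
\end{IEEEproof}

\medskip
\begin{theorem}[exact threshold]\label{th:match}
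Let an ensemble as in Section~\ref{sec:def} satisfy derivative matching on the BEC, or more generally $C\,P(\qm)=1$. For every binary-input CQ channel, used with a random coset if it is not symmetric,
\begin{align*}
\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}<P^{-1}(1/C)&\ \Longrightarrow\ \lim_N\E\,P_b=0,\\
\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}>P^{-1}(1/C)&\ \Longrightarrow\ \liminf_N\E\,P_b>0 .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Derivative matching gives $1=C\,P(q^*)\le C\,P(\qm)\le1$. Under either hypothesis $P$ is nonzero, hence strictly increasing on $[0,1]$, and $\qm=P^{-1}(1/C)$. Apply Theorems~\ref{th:converse} and~\ref{th:direct}.
\end{IEEEproof}
\medskip

For GLDPC codes, $P(x)=\lambda_2x$, where $\lambda_2$ is the fraction of edges attached to length-2 repetition VNs. The same is true of D-GLDPC codes whose other VNs all have $d_{\min}\ge3$. In both cases the threshold under derivative matching is
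\[
\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}=\Big[\lambda_2\sum_j\frac{2\rho_j}{n_j}A_2^{(j)}\Big]^{-1}.
\]

It also follows that Corollary~\ref{cor:ext} is sharp for each finite symmetric channel. Given $q<Q(W)$, take length-2 repetition VNs and a mixture of SPC CNs with $q<1/C<Q(W)$. One iteration on the BEC$(q)$ multiplies the erasure probability by at most $qC<1$, so $\E D_q(\cC)=o(N)$. By Theorem~\ref{th:converse}, $\E H_\cC(X|B)$ is linear in $N$. Hence $Q(W)$ cannot be replaced with $q$ in the corollary.

Theorem~\ref{th:match} further determines the gain from collective measurement on a finite channel. Suppose that one fixed measurement with finitely many outcomes is applied to each output. The smallest Bhattacharyya parameter obtainable in this way is the fidelity $F=\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1$ \cite{fc}. Under derivative matching, the best such receiver therefore has threshold $F=P^{-1}(1/C)$. We have $Q\le F$, and equality forces $\sqrt{\sigma_0}\sqrt{\sigma_1}\ge0$. Hence $Q<F$ whenever the states do not commute.

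\medskip
\begin{example}
Let all VNs be systematic $(3,2)$ SPC codes, and let all CNs be SPC codes of length $d\ge2$. Then $C=d-1$ and $P(x)=\frac23(2x+x^2)$. At these nodes, an outgoing message is erased only if, for some weight-2 word through its socket, the other socket and the word's information bits (if any) are erased. By the union bound, one iteration multiplies the erasure probability by at most $C\,P(q)$. Derivative matching follows, and the threshold in Theorem~\ref{th:match} is
\[
Q=\sqrt{1+\frac{3}{2(d-1)}}-1 .
\]
\end{example}

\begin{example}
Let all VNs be length-2 repetition codes. Attach one quarter of the edges to $(7,6)$ SPC CNs and the rest to $(7,4)$ Hamming CNs. The design rate is $2/7$, and $C=3/2$. For input erasure probability $p$, a Hamming node has extrinsic erasure probability $3p^2+4p^3-15p^4+12p^5-3p^6$. The average $G(p)$ over the two CN types satisfies
\[
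\tfrac32\,p-G(p)=\tfrac{p^2}2\Big[5\big(p^2-\tfrac{21}{10}p+\tfrac34\big)^2+\tfrac9{20}p^2-\tfrac14p+\tfrac3{16}\Big]\ge0 .
\]
So derivative matching holds, and the threshold is $Q=2/3$. A union bound on the weight enumerator cannot reach this value, since the rate exceeds the cutoff rate $1-\log_2(1+Q)\approx0.263$.

For the coherent states $|{\pm\alpha}\rangle$ in thermal noise with mean photon number $\nu$, one has $Q=\exp[-4|\alpha|^2(\sqrt{\nu+1}-\sqrt\nu)^2]$ (cf.\ \cite{tan}). The threshold energy of this ensemble is thus exactly
\[
|\alpha|^2=\tfrac14\big(\sqrt{\nu+1}+\sqrt\nu\big)^2\ln\tfrac32 .
\]
For $\nu=0$ we have $F=\sqrt Q$, so the best fixed symbol-by-symbol measurement needs twice this energy.
\end{example}

\section{Conclusion}\label{sec:concl}
The stability condition of D-GLDPC ensembles with component distances at least 2 has been extended from the BEC to all binary-input CQ channels and all receivers, with $\Tr\sqrt{\sigma_0}\sqrt{\sigma_1}$ in place of the erasure probability. A random coset is used when the channel is not symmetric. Derivative matching needs to be checked only on the BEC, and it then fixes the threshold of the optimum receiver on every such channel.

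Three questions are not settled here. The first is the behavior exactly at the threshold. The second is the threshold of ensembles with $C\,P(\qm)<1$, for which only the bounds of Theorems~\ref{th:converse} and~\ref{th:direct} are obtained. The third is whether an efficient receiver attains the threshold for mixed states.

\section*{Appendix: Proof of Theorem~\ref{th:classical}}
We first compare block decoding probabilities. Given input 0, the log-likelihood ratio $\ell$ of the channel takes finitely many values in $\mathbb R\cup\{+\infty\}$. For finite $l$, put $\beta(l)=e^{-l/2}\Pr[\ell=l]$. This function is even, and its sum is $z$.

For $\tau\in[0,1]$, let $\ell_1,\dots,\ell_N$ be independent, each equal to $l$ with probability $e^{\tau l/2}\beta(l)$ and to $+\infty$ with the remaining probability. This is well defined, because $\sum_l\beta(l)\cosh(\tau l/2)$ is nondecreasing in $\tau$ and at most 1 at $\tau=1$. For a word $c$, write $\ell(c)=\sum_{i:c_i=1}\ell_i$.

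To break ties, obtain $\mu_i$ from $\ell_i$ by adding an independent uniform variable on $[-\epsilon,\epsilon]$, and define $\mu(c)$ in the same way. Take $\epsilon$ so small that $\ell(c)<\ell(c')$ always implies $\mu(c)<\mu(c')$. Let $\mathcal K$ be the event that $\mu(c)>0$ for all nonzero $c\in\cC$, and let $\pi(\tau)=\Pr[\mathcal K]$. Then $\pi(1)$ is the success probability of maximum-likelihood decoding. Moreover, $\pi(0)$ is at least the probability that the BEC$(z)$ erases the support of no nonzero codeword.

Let $\mathcal K_i$ be the event that $\mu(c)>0$ for all nonzero codewords with $c_i=0$. Differentiating the law of each coordinate gives
\[
\pi'(\tau)=-\tfrac12\sum_i\E\big[\ell_i;\ \mathcal K_i\setminus\mathcal K\big].
\]
On $\mathcal K_i\setminus\mathcal K$, the codeword $c$ minimizing $\mu$ is almost surely unique and has $c_i=1$. Change the signs of $\ell_j$ and $\mu_j$ on its support. The new metric is $\tilde\mu(c')=\mu(c+c')-\mu(c)$. For fixed $c$, this is a bijection onto the part of $\mathcal K$ where $c$ has finite metric and minimizes it among the codewords with a 1 in position $i$. The original configuration has $e^{-\tau\tilde\ell(c)}$ times the probability of the new one. With $\Delta_i=\min\{\ell(c):c\in\cC,\ c_i=1\}$, it follows that
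\[
\pi'(\tau)=\tfrac12\,\E\Big[\sum_{i:\Delta_i<\infty}\ell_i\,e^{-\tau\Delta_i};\ \mathcal K\Big].
\]
For $s\ge0$, the set $\{i:\Delta_i\le s\}$ is the support of the subcode $\cC_s$ spanned by the codewords with $\ell(c)\le s$. Each position of this support equals 1 in half of the words of $\cC_s$. Hence, on $\mathcal K$,
\[
\sum_{i:\Delta_i\le s}\ell_i=\frac2{|\cC_s|}\sum_{c\in\cC_s}\ell(c)\ge0 .
\]
Integrating against $\tau e^{-\tau s}{\rm d}s$ gives $\pi'(\tau)\ge0$ for $\tau>0$. Thus $\pi(1)\ge\pi(0)$ for every linear code.

Now fix $\gamma>0$ and take the direct sum of $r$ copies of $\cC$. By the law of large numbers, its erased subcode on the BEC$(z)$ has dimension at most $r(D_z(\cC)+\gamma)$ with probability $1-o(1)$ as $r\to\infty$. Impose $\lceil r(D_z(\cC)+2\gamma)\rceil$ uniformly random parity checks. Some nonzero erased word satisfies them all with probability at most $o(1)+2^{-r\gamma}$. Hence some choice of checks gives a subcode with $\pi(0)\to1$, and therefore with $\pi(1)\to1$. Fano's inequality and \eqref{eq:sub2} give
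\[
rH(X|Y)\le r(D_z(\cC)+2\gamma)+o(r).
\]
Letting $r\to\infty$ and then $\gamma\to0$ completes the proof.

\end{document}
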